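# A Short Proof of a Partial Condition Number Theorem in Convex Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zolezzi bounded the distance of a convex program to ill-conditioning by a multiple of the reciprocal of its condition number, without assuming uniqueness of the optimal solution. The theorem concerns solvable, canonically perturbed problems with $C^2$ data, a Slater point, bounded optimal solutions, and a uniform bound for solving the linearized Kojima equation. We give an elementary proof based on a single maximization over a compact set, with no appeal to coderivatives, regularity criteria or variational principles. The proof yields a smaller constant and does not require the parameter set to be a ball.

*Keywords:* Convex programming, condition number, distance to ill-conditioning, Kojima function

*Mathematics Subject Classification:* 90C31, 90C25

## 1. Introduction

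Let $Q$ be the convex program of minimizing $f(x)$ under the constraints $g_j(x)\le 0$, $j=1,\dots,q$. Its canonical perturbation $Q(p)$, where $p=(a,b)$, has objective $f(x)-a^Tx$ and constraints $g_j(x)\le b_j$. The condition number of $Q$ measures how fast the set of minimizers and multipliers moves when $p$ varies near $0$ in a given parameter set.

A condition number theorem compares this number with the distance from $Q$ to the class $IC$ of ill-conditioned problems, on the model of the Eckart–Young theorem. Zolezzi obtained two-sided estimates under uniqueness in [8]. In [9, Corollary 4.7] he dropped uniqueness and obtained the upper estimate

$$\operatorname{dist}(Q,IC)\le \frac{c_1[(L+2)c_2+1]}{\operatorname{cond}Q},\tag{1}$$

whose assumptions and constants are recalled in Sections 2 and 4. Nonconvex problems and general perturbations, with a distance based on augmented Kojima functions, are treated in [10] and [11].

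The substantial part of (1) is an upper bound for the condition number. In [9] the Lipschitz modulus of the inverse Kojima function is expressed by coderivatives, using two theorems of Mordukhovich [7], and then by graphical derivatives, using [1, Theorem 4B.2]. It is then transferred to the minimizers and to the multipliers separately, and the two estimates are recombined.

We replace this chain by two observations. First, a solution of the Kojima equation can be continued along a segment of right-hand sides, by a compactness argument of a few lines. Second, the optimal solutions are the image of the solutions of that equation under one nonexpansive map. Under the assumptions of [9, Corollary 4.7], this proves (1) with $c_2$ in place of $(L+2)c_2+1$. Moreover, the linearized equation has to be solved only in the directions spanned by the parameter set.

We claim no novelty for the continuation principle, Lemma 5.1. It is a finite-dimensional variant of results of Ivanov and Zlateva [4, Proposition 17 and Corollary 3]; see also Ekeland [2] and [5]. Its proof tracks the same Euler polygon inequalities as theirs, with compactness replacing their iteration principle. The description of Kuhn–Tucker pairs by the Kojima function is classical [6, Chapter 7]. The bound $\operatorname{dist}(Q,IC)\le c_1$ follows the argument of [8, 9], which we give in full.

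Section 2 fixes the setting and Section 3 contains two examples. The results are stated in Section 4 and proved in Section 5.

## 2. Notations, problem statement and assumptions

We keep the setting of [9]. Every $\mathbb R^m$ carries the norm $|x|=\sum_i|x_i|$. We write $y^+=\max\{y,0\}$ and $y^-=\min\{y,0\}$ componentwise.

A problem $Q=(f,g)$ is given by convex functions $f,g_1,\dots,g_q:\mathbb R^n\to\mathbb R$ whose gradients exist and are Lipschitz on bounded sets. Each problem has its own parameter set $\Omega\subset\mathbb R^{n+q}$, of which $0$ is a cluster point.

Let $M(p)$ be the set of minimizers of $Q(p)$, let $U(p)$ be the set of its multipliers, and put $S(p)=M(p)\times U(p)$. By convexity (see [3, Chapter VII]), $S(p)$ is the set of solutions $(x,u)$ of the Kuhn–Tucker system

$$\nabla f(x)+\sum_j u_j\nabla g_j(x)=a,\qquad u\ge0,\quad g(x)-b\le0,\quad u^T(g(x)-b)=0.\tag{2}$$

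With hausd denoting the Hausdorff distance, the *condition number* is

$$\operatorname{cond}Q=\limsup_{p,p'\to0}\frac{\operatorname{hausd}[S(p),S(p')]}{|p-p'|}\qquad(p,p'\in\Omega,\ p\ne p').$$

A problem with $S(p)\neq\emptyset$ for all small $p\in\Omega$ is *well-conditioned* if $\operatorname{cond}Q<+\infty$, and belongs to $IC$ if $\operatorname{cond}Q=+\infty$.

The *Kojima function* of $Q$ is

$$K(x,y)=\Big(\nabla f(x)+\sum_j y_j^+\nabla g_j(x),\ g(x)-y^-\Big).$$

Given problems $Q_1,Q_2$ with Kojima functions $K_1,K_2$ and parameter sets $\Omega_1,\Omega_2$, the number $\operatorname{dist}(Q_1,Q_2)$ is the least Lipschitz constant of $K_1-K_2$ on $K_1^{-1}(\Omega_1)\cup K_2^{-1}(\Omega_2)$. We put $\operatorname{dist}(Q,IC)=\inf\{\operatorname{dist}(Q,Q^*):Q^*\in IC\}$.

We shall use the following assumptions.

**(H1)** $S(p)\ne\emptyset$ for all sufficiently small $p\in\Omega$.

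**(H2)** There are $x_0\in\mathbb R^n$ and numbers $\varepsilon,\delta$ with $0<\delta<\min\{\varepsilon,1\}$ such that $g_j(x_0)\le-\varepsilon$ for all $j$, and $|p|\le\delta$ for all $p\in\Omega$.

**(H3)** $s=\sup\{|x|:x\in M(p),\ p\in\Omega\}$ is finite.

Suppose now that $f,g\in C^2$, and let $z=(x,y)$ and $w=(w_1,w_2)$. For small $h>0$,

$$(y+hw_2)^+=y^++h\alpha,\qquad (y+hw_2)^-=y^--h\beta,$$

where $(\alpha_i,\beta_i)$ equals $(0,-w_{2i})$, $(w_{2i}^+,-w_{2i}^-)$ or $(w_{2i},0)$ according as $y_i<0$, $y_i=0$ or $y_i>0$. By the product rule, $K$ has the one-sided directional derivative

$$K'(z;w)=\Big(\big[\nabla^2f(x)+\sum_jy_j^+\nabla^2g_j(x)\big]w_1+\nabla g(x)^T\alpha,\ \ \nabla g(x)w_1+\beta\Big).\tag{3}$$

This is the vector $A(x,y)(w_1,\alpha,\beta)$ of [9, (12)–(14)]. Let $E$ be the linear span of $\Omega$. With $\inf\emptyset=+\infty$, define

$$K_E(z)=\sup_{v\in E,\ |v|\le1}\inf\{|w|:K'(z;w)=v\},\qquad \kappa=\sup_{K(z)=0}\ \limsup_{z'\to z}K_E(z').\tag{4}$$

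The upper limit allows $z'=z$. Excluding this point gives the same value: (3) is continuous in $(x,w)$ for fixed $y$, so $K_E$ is lower semicontinuous in $x$.

Replacing $E$ by $\mathbb R^{n+q}$ in (4) gives the function $K_*\ge K_E$ of [9, (15)] and a number $\kappa_*\ge\kappa$. The constant $c_2$ of [9, (16)] is any real number greater than $\kappa_*$.

## 3. Examples

**Example 3.1.** We take from [9] the problem $\bar Q$ with $\bar f(x)=\frac14\sum_i x_i^4$ and $\bar g_j\equiv-1$. Let $\bar\Omega=\{(a,0):|a|\le\delta\}$. With powers taken componentwise and $\mathbf 1=(1,\dots,1)$,

$$\bar K(x,y)=(x^3,-\mathbf 1-y^-),\qquad \bar K^{-1}(a,0)=\{(a^{1/3},-\mathbf 1)\},\qquad \bar S(a,0)=\{(a^{1/3},0)\}.$$

Hence $\bar Q\in IC$, and $|z|\le n\delta^{1/3}+q$ on $\bar K^{-1}(\bar\Omega)$.

The next example is not needed in the proofs. It shows what is gained by restricting $v$ to $E$ in (4).

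**Example 3.2.** Let $n=1$, $q=2$, $f=0$, $g(x)=(x-1,-x-1)$ and $\Omega=\{(0,b):|b|\le\frac12\}$. Then

$$S(0,b)=[-1-b_2,\,1+b_1]\times\{0\},$$

so (H1)–(H3) hold and $\operatorname{cond}Q=1$. Here

$$K(x,y)=(y_1^+-y_2^+,\ x-1-y_1^-,\ -x-1-y_2^-).$$

On $K^{-1}(0)$ we have $y_1+y_2=-2$. Thus at each nearby point one component of $y$ is negative, say $y_2$ by symmetry. For $v=(0,v_1,v_2)\in E$, the vector $w=(v_1,0,-v_1-v_2)$ satisfies $K'(z;w)=v$ and $|w|\le2|v|$. So $\kappa\le2$.

On the other hand, the first component of $K$ vanishes identically near $(0,-1,-1)\in K^{-1}(0)$. So $\kappa_*=+\infty$.

## 4. Main results

Under (H1)–(H3) put

$$k_1=\frac{s+|x_0|}{\varepsilon-\delta}\,\max\{|\nabla f(x)-a|:|x|\le s,\ |a|\le\delta\},$$

$$k_2=s+k_1+\max\{|g(x)-b|:|x|\le s,\ |b|\le\delta\},$$

$$r=\max\{k_2,\ n\delta^{1/3}+q+\delta\}.$$

Let $c_1<+\infty$ be the least Lipschitz constant of $K-\bar K$ on the ball $|z|\le r$, with $\bar K$ as in Example 3.1. This is exactly the constant of [9, (36)].

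**Proposition 4.1.** *Assume* (H1)–(H3). *Then $|z|\le k_2$ on $K^{-1}(\Omega)$, and $\operatorname{dist}(Q,IC)\le c_1$.*

**Theorem 4.2.** *Assume* (H1)–(H3) *and $f,g\in C^2$. Let $c$ be a real number with $c>\kappa$. Then $Q$ is well-conditioned and $\operatorname{cond}Q\le c$. If $\operatorname{cond}Q>0$, then*

$$\operatorname{dist}(Q,IC)\le\frac{c_1c}{\operatorname{cond}Q}.\tag{5}$$

Since $\kappa_*\ge\kappa\geq 0$, we may take $c=c_2$, and $c_2\le(L+2)c_2+1$ for every $L\ge0$. This gives the condition number theorem of [9].

**Corollary 4.3.** *Assume* (H1)–(H3), *$f,g\in C^2$ and $\operatorname{cond}Q>0$. Then* (1) *holds for every real $c_2>\kappa_*$ and every $L\ge0$.*

In [9, Corollary 4.7], $L$ is a Lipschitz constant of $g$ on the set of minimizers. That statement also assumes that $Q$ is well-conditioned, that $\bigcup_{p\in\Omega}S(p)$ is bounded, and that $\Omega$ is a ball in a coordinate subspace. Here the first two properties are consequences of the other hypotheses, and the third is not needed.

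## 5. Auxiliary results and proofs

The last three conditions in (2) say precisely that $u=y^+$ and $g(x)-b=y^-$ for some $y$, namely $y=u+g(x)-b$. Therefore

$$S(p)=\pi\big(K^{-1}(p)\big),\qquad\text{where }\pi(x,y)=(x,y^+).\tag{6}$$

Clearly $|\pi(z)-\pi(z')|\le|z-z'|$.

**Lemma 5.1.** *Let $K:\mathbb R^m\to\mathbb R^m$ be continuous, let $v\in\mathbb R^m$, and let $B$ be the closed ball with center $z_0$ and radius $\rho$. Suppose that for every $z\in B$ there is $w$ with $|w|\le\rho$ and $K'(z;w)=v$. Then $K(z_0)+v\in K(B)$.*

**Proof of Lemma 5.1.** Fix $\eta>0$. The pairs $(t,z)$ satisfying

$$0\le t\le1,\qquad |z-z_0|\le t\rho,\qquad |K(z)-K(z_0)-tv|\le t\eta\tag{7}$$

form a compact set containing $(0,z_0)$. Choose such a pair with $t$ maximal, and take $w$ for this $z$ as in the hypothesis. For small $h>0$,

$$|hw|\le h\rho,\qquad |K(z+hw)-K(z)-hv|\le h\eta .$$

If $t<1$, the triangle inequality shows that $(t+h,z+hw)$ satisfies (7) for small $h>0$, contrary to maximality. So $t=1$, and $K(z_0)+v$ lies within $\eta$ of $K(B)$. Since $\eta$ is arbitrary and $K(B)$ is compact, the lemma follows. ∎

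**Proof of Proposition 4.1.** Let $K(x,y)=p=(a,b)\in\Omega$ and put $u=y^+$. By (6), $(x,u)\in S(p)$, so $|x|\le s$. By (H2) and convexity,

$$\delta-\varepsilon\ \ge\ g_j(x_0)-b_j\ \ge\ g_j(x)-b_j+\nabla g_j(x)^T(x_0-x).$$

Multiply by $u_j$, sum over $j$ and use (2). This gives

$$(\varepsilon-\delta)|u|\le(\nabla f(x)-a)^T(x_0-x),$$

so $|u|\le k_1$. Hence $|(x,y)|=|x|+|u|+|g(x)-b|\le k_2$.

By this bound and Example 3.1, the set $K^{-1}(\Omega)\cup\bar K^{-1}(\bar\Omega)$ lies in the ball $|z|\le r$. Since $\bar Q\in IC$, we get $\operatorname{dist}(Q,IC)\le\operatorname{dist}(Q,\bar Q)\le c_1$. ∎

**Proof of Theorem 4.2.** Suppose that $\operatorname{cond}Q>c$. By (6), there are $p_k\ne p_k'$ in $\Omega$, both tending to $0$, and points $z_k\in K^{-1}(p_k)$ such that

$$\operatorname{dist}\big(\pi(z_k),S(p_k')\big)>c|v_k|,\qquad\text{where } v_k=p_k'-p_k\in E.\tag{8}$$

The sequence $z_k$ is bounded by Proposition 4.1, so we may assume that $z_k\to\bar z$. Then $K(\bar z)=0$. Since $c>\kappa$, we have $K_E<c$ on a neighborhood of $\bar z$. For large $k$ this neighborhood contains the closed ball $B_k$ with center $z_k$ and radius $c|v_k|$.

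By (4) and the positive homogeneity of $K'(z;\cdot)$, for each $z\in B_k$ there is $w$ with $K'(z;w)=v_k$ and $|w|\le c|v_k|$. Lemma 5.1 provides $z_k'\in B_k$ with $K(z_k')=p_k'$. Then $\pi(z_k')\in S(p_k')$ by (6), and

$$|\pi(z_k)-\pi(z_k')|\le|z_k-z_k'|\le c|v_k|,$$

contradicting (8).

Thus $\operatorname{cond}Q\le c$, and $Q$ is well-conditioned by (H1). If $\operatorname{cond}Q>0$, Proposition 4.1 gives $\operatorname{dist}(Q,IC)\le c_1\le c_1c/\operatorname{cond}Q$, which is (5). ∎

We close with two remarks on the characterizations of well-conditioning in [9]. Neither was used above.

**Remark 5.2.** Formula (6) also proves [9, Theorem 4.1]. Suppose that $g$ is $L$-Lipschitz on the union of the sets $M(p)$ over small $p\in\Omega$. The inverse of $\pi:K^{-1}(p)\to S(p)$ is $(x,u)\mapsto(x,u+g(x)-b)$. So for small $p,p'\in\Omega$ with nonempty solution sets,

$$\operatorname{hausd}[S(p),S(p')]\le\operatorname{hausd}[K^{-1}(p),K^{-1}(p')]\le(L+1)\operatorname{hausd}[S(p),S(p')]+|p-p'|.$$

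Hence $Q$ is well-conditioned if and only if $K^{-1}$ is nonempty-valued and Lipschitz on $\Omega$ near $0$.

**Remark 5.3.** In [9, Theorem 4.3], well-conditioning is stated to be equivalent to the condition that $0\in D^*K(z)(w)$ implies $w=0$ whenever $K(z)=0$. If $D^*K$ is the ordinary coderivative, not restricted to the parameter directions, this condition is not necessary. The problem of Example 3.2 is well-conditioned and meets the assumptions of that theorem, yet its Kojima function is affine with singular Jacobian near $(0,-1,-1)$.
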